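\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Type II success runs with a gap: a proof by two deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ independent Bernoulli trials with a common success probability.
A success run has length at least $k\ge1$, and the $g-1$ trials after the failure that closes it are ignored, where $g\ge1$.
Dilworth and Mane found the distributions of the number of such runs and of the length of the longest one.
We give a short, self-contained proof of their formulas for all $k$, $g$ and $n$.
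It rests on two bijections: one deletes ignored trials and the other deletes successes from marked runs.
The second also expresses the distribution of the longest run through the factorial moments of the number of runs,
so that the two problems are solved by one calculation.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Perform $n$ independent trials, each a success ($S$) with probability $p\in(0,1)$ and a failure ($F$) with probability $q=1-p$.
The number of maximal strings of at least $k$ successes has the Type II binomial distribution of order $k$;
see Balakrishnan and Koutras \cite{BK} for background.
Muselli \cite{Muselli} wrote its probability mass function (pmf) as a single sum.
The problem of the longest run goes back to de Moivre \cite{deMoivre}, and Malinovsky \cite{Malinovsky} recounts its history.

Dilworth and Mane \cite{DM} considered a scheme in which successive runs are separated by a gap of $g\ge1$ trials,
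the first a failure and the rest unrestricted.
Their main results, the pmf of the number of runs and the distribution of the longest run,
are Theorems~\ref{thm:pmf} and~\ref{thm:longest} below.
They obtained the pmf by expanding a double generating function from their earlier work,
and again by an enumeration which distinguishes how the sequence of trials ends (\cite{DM}, Secs.~2 and 5).
They treated the longest run as a separate problem, first by another enumeration,
and then by a recurrence, its generating function and a trinomial expansion (\cite{DM}, Secs.~4 and 7).

We deduce both theorems from two deletions and inclusion-exclusion.
The only distribution we have to compute with is the ordinary binomial distribution.
There is no recurrence to solve, no power series to expand and no division into cases by how the trials end,
and the results for $g=1$ are not assumed.

Both deletions have precedents.
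Dilworth and Mane removed the gaps to study the time of the $r^{th}$ run (\cite{DM}, Lemma 5.2 and Sec.~6).
Setting aside successes in selected places is a standard counting device,
which they used with the numbers of successes and failures held fixed (\cite{DM}, Secs.~4 and 5).
For $g=1$, Holst and Konstantopoulos (\cite{HK}, eqs.~(7), (8) and (15)) derived both distributions from binomial moments,
which they found by a generating function.
The simplification here comes from removing the gaps directly on the event that there are \emph{at least} $r$ runs,
and from deleting successes without conditioning on anything.
The latter yields eq.~\eqref{eq:L_moments}, which we have not found in the literature for $g>1$.

We describe the scheme as a rule for reading a word in the letters $S$ and $F$ from left to right.
A \emph{slot} consists of the successes, possibly none, read before the next failure or the end of the word.
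A slot with at least $k$ successes is a \emph{success run}.
After the failure that closes a success run, we skip $g-1$ trials (or all that remain, if there are fewer).
After any other failure we skip nothing. The next slot then begins.
Thus if a run ends at trial $m$, the search for the next starts at trial $m+g+1$, as in \cite{DM}.
The rule also makes sense for order $k=0$, which we use once as a tool. Otherwise $k\ge1$.

Let $N_n$ be the number of success runs in $n$ trials and $L_n$ the length of the longest, with $L_n=0$ if there is none.
We call the runs of order $k$ with gap $1$ \emph{ordinary runs}, and denote their number by $R_n$.
We set $N_n=R_n=0$ for $n<0$, and $\binom{a}{b}=0$ unless $0\le b\le a$.

Two classical formulas will be needed (cf.~\cite{Feller}, Ch.~IV).
If $N$ is a bounded random variable with values in $\{0,1,2,\dots\}$, then for $r,j\ge1$,
\begin{align}
P(N\ge r) &= \sum_{m\ge r}(-1)^{m-r}\binom{m-1}{r-1}\,\E\binom{N}{m}\,, \label{eq:tail}\\
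\E\binom{N}{j} &= \sum_{r\ge j}\binom{r-1}{j-1}P(N\ge r)\,. \label{eq:moment}
\end{align}
Indeed, $\sum_{r=1}^{N}x^{r-1}=(x^N-1)/(x-1)=\sum_{m\ge1}\binom{N}{m}(x-1)^{m-1}$.
Take expectations and compare the coefficients of $x^{r-1}$, respectively $(x-1)^{j-1}$.

Sec.~\ref{sec:pmf} contains the two deletions and the pmf.
The factorial moments follow in Sec.~\ref{sec:facmom} and the longest run in Sec.~\ref{sec:longest}, which completes the proof.
Sec.~\ref{sec:other} is a supplement relating these results to the longer expressions which \cite{DM} gives for the same probabilities.
Sec.~\ref{sec:conc} is a summary.

\section{Probability mass function}\label{sec:pmf}

\begin{lemma}[Deleting skipped trials]\label{lem:gap}
Let $r\ge1$ and $\nu=n-(r-1)(g-1)$. Then
\begin{equation}
P(N_n\ge r)=P(R_\nu\ge r)\,.
\end{equation}
\end{lemma}
\begin{proof}
In a word with at least $r$ success runs, exactly $(r-1)(g-1)$ trials are skipped before the $r^{th}$ run. Delete them.
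The new word, read with gap $1$, has the same slots up to and including that run.
Hence it has length $\nu$ and at least $r$ ordinary runs.
The preimages of any such word are obtained by inserting $g-1$ arbitrary trials
after the failure that closes each of its first $r-1$ ordinary runs.
Summing over the inserted trials multiplies its probability by $(p+q)^{(r-1)(g-1)}=1$.
\end{proof}

\begin{lemma}[Deleting successes]\label{lem:trim}
Let $k\ge0$, $g\ge1$ and $d\ge0$, and let $Z_n$ be the number of success runs of length at least $k+d$.
Then for $j\ge1$,
\begin{equation}
\E\binom{Z_n}{j}=p^{jd}\,\E\binom{N_{n-jd}}{j}\,.
\end{equation}
\end{lemma}
\begin{proof}
The left side is the total probability of the words of length $n$ with $j$ marked runs of length at least $k+d$,
a word being counted once for each marking.
Delete $d$ successes from each marked run.
It remains a success run, so the same trials are skipped as before and the other slots are unchanged.
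This is a bijection onto the words of length $n-jd$ with $j$ marked success runs:
the inverse adds $d$ successes to each marked run.
The deleted successes account for the factor $p^{jd}$.
\end{proof}

For $m\ge1$ and any integer $n$, define
\begin{equation}
b(n,m)=q^{m-1}p^{mk}\biggl[\binom{n-mk+1}{m}-p\binom{n-mk}{m}\biggr]\,.
\end{equation}
This vanishes for $m>(n+1)/(k+1)$, so the sums below are finite.

\begin{theorem}[\cite{DM}, eqs.~(2.4) and (2.5)]\label{thm:pmf}
Let $k,g,r\ge1$, $n\ge0$ and $\nu=n-(r-1)(g-1)$. Then
\begin{equation}\label{eq:N_tail}
P(N_n\ge r)=\sum_{m=r}^{\lfloor(\nu+1)/(k+1)\rfloor}(-1)^{m-r}\binom{m-1}{r-1}\,b(\nu,m)\,.
\end{equation}
The pmf is $p_{n,r}=P(N_n\ge r)-P(N_n\ge r+1)$, with $p_{n,0}=1-P(N_n\ge1)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gap} and eq.~\eqref{eq:tail}, it suffices to show that $\E\binom{R_\nu}{m}=b(\nu,m)$.
Put $h=\nu-mk$. Both sides vanish if $h<0$, so assume $h\ge0$.
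Let $U$ be the number of failures in $h$ trials, so that $\E\binom{U}{i}=\binom{h}{i}q^i$.
With order $0$ and gap $1$ every slot is a run, and these $h$ trials have $U+1$ runs.
Lemma~\ref{lem:trim}, applied with order $0$, gap $1$ and $d=k$, therefore gives
\begin{equation}\label{eq:R_moments}
\E\binom{R_\nu}{m}=p^{mk}\,\E\binom{U+1}{m}
=p^{mk}\biggl[\binom{h}{m}q^m+\binom{h}{m-1}q^{m-1}\biggr]=b(\nu,m)\,.
\end{equation}
The last two steps use Pascal's rule and $q=1-p$.
\end{proof}

\begin{remark}
For $g=1$ the pmf is that of Muselli (\cite{Muselli}, Theorem 3).
The moments in eq.~\eqref{eq:R_moments} are also known (\cite{AC}, Prop.~4.3; \cite{HK}, eq.~(7)).
\end{remark}

\begin{remark}
The deletion in Lemma~\ref{lem:gap} preserves `at least $r$ runs' but not `exactly $r$ runs'.
For $k=2$ and $g=3$, the word $SSF[SS]SFSSSF[SS]$, with the skipped trials in brackets, has two success runs.
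Deleting the first bracket leaves three ordinary runs.
It is the use of the tail event that lets us disregard everything after the $r^{th}$ run.
\end{remark}

\section{Factorial moments}\label{sec:facmom}
The $j^{th}$ factorial moment of $N_n$ is $j!\,\E\binom{N_n}{j}$.
Substitution of eq.~\eqref{eq:N_tail} into eq.~\eqref{eq:moment} gives, for $j\ge1$,
\begin{equation}\label{eq:N_moments}
\E\binom{N_n}{j}=\sum_{r\ge j}\sum_{m\ge r}(-1)^{m-r}\binom{m-1}{r-1}\binom{r-1}{j-1}\,b\bigl(n-(r-1)(g-1),m\bigr)\,.
\end{equation}
This holds for $n<0$ too, since both sides are then zero.
Setting $r=j+s$ and using $\binom{m-1}{r-1}\binom{r-1}{j-1}=\binom{m-1}{j-1}\binom{m-j}{s}$,
we recover the expression of Dilworth and Mane (\cite{DM}, eq.~(3.2)).

\section{Distribution of longest success run}\label{sec:longest}
Since $L_n$ is either zero or at least $k$, its distribution is determined by $P(L_n\ge t)$ for $t\ge k$.

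\begin{theorem}\label{thm:longest}
Let $k,g\ge1$, $n\ge0$ and $t\ge k$, and put $d=t-k$. Then
\begin{equation}\label{eq:L_moments}
P(L_n\ge t)=\sum_{j\ge1}(-1)^{j-1}p^{jd}\,\E\binom{N_{n-jd}}{j}\,.
\end{equation}
Explicitly (\cite{DM}, eq.~(7.8)),
\begin{equation}\label{eq:L_tail}
\begin{split}
P(L_n\ge t)=\sum_{1\le j\le r\le m}&(-1)^{m-r+j-1}\binom{m-1}{r-1}\binom{r-1}{j-1}\\
&\times p^{jd}\,b\bigl(n-jd-(r-1)(g-1),m\bigr)\,.
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
In the notation of Lemma~\ref{lem:trim}, $L_n\ge t$ means $Z_n\ge1$.
Hence eq.~\eqref{eq:tail} with $r=1$ and Lemma~\ref{lem:trim} give eq.~\eqref{eq:L_moments}.
Inserting eq.~\eqref{eq:N_moments} gives eq.~\eqref{eq:L_tail}.
\end{proof}

\begin{remark}
The indices in \cite{DM} are $j_1=m-r$, $j_2=r-j$ and $j_3=j-1$.
With $s=n-t-j_1(k+1)-j_2(k+g)-j_3(t+g)$, we have $n-jd-(r-1)(g-1)-mk=s+m-1$.
The summand of eq.~\eqref{eq:L_tail} is therefore
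\[
(-1)^{j_1+j_3}q^{m-1}p^{(j_1+j_2)k+(j_3+1)t}\binom{m-1}{j_1,j_2,j_3}
\biggl[\binom{s+m}{m}-p\binom{s+m-1}{m}\biggr]\,,
\]
which vanishes for $s<0$. Thus the two formulas agree term by term.
\end{remark}

The same argument gives the joint distribution of $N_n$ and $L_n$.

\begin{corollary}\label{cor:joint}
For $r\ge1$ and $d\ge0$,
\begin{equation}
P(N_n=r,\ L_n<k+d)=\sum_{j=0}^{r}(-1)^j\binom{r}{j}p^{jd}\,p_{n-jd,r}\,.
\end{equation}
\end{corollary}
\begin{proof}
The bijection in Lemma~\ref{lem:trim} preserves the number of success runs.
Hence $\E\bigl[\binom{Z_n}{j}\mathbf{1}_{\{N_n=r\}}\bigr]=p^{jd}\binom{r}{j}p_{n-jd,r}$, trivially so for $j=0$.
Multiply by $(-1)^j$ and sum over $j\ge0$.
\end{proof}

\section{Alternative expressions}\label{sec:other}
Dilworth and Mane also stated both distributions in longer forms, which record how the word ends.
These are not needed above, but we verify them for completeness.

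Let $A(a,i,v)$ be the number of ways to place $v$ successes in $a$ slots with fewer than $i$ in each.
Then $A(0,i,v)=\mathbf{1}_{\{v=0\}}$, and for $a\ge1$ inclusion-exclusion gives
$A(a,i,v)=\sum_{s\ge0}(-1)^s\binom{a}{s}\binom{v-is+a-1}{a-1}$.
For $r\ge1$ and $t\ge k$, put $\nu=n-(r-1)(g-1)$, $\nu'=n-r(g-1)$ and
\begin{gather*}
W(h,u)=q^up^{h-u}\sum_{v\ge0}A(r,t-k+1,v)\,A(u+1-r,k,h-u-kr-v)\,,\\
B(r,t,n)=\sum_{u\ge r}\binom{u}{r}W(\nu',u)\,,\qquad
C(r,t,n)=\sum_{u\ge r-1}\binom{u}{r-1}W(\nu,u)\,.
\end{gather*}
These are the functions $B$ and $C$ of (\cite{DM}, eqs.~(4.3) and (4.4)), where the term $u=r-1$ is written separately.
The next proof is a condensed form of the count given there.

\begin{proposition}[\cite{DM}, Theorem 4.7]\label{prop:BC}
For $t\ge k$,
\[
P(L_n\le t)=p_{n,0}+\sum_{r=1}^{\lfloor(n+g)/(k+g)\rfloor}
\biggl[B(r,t,n)+C(r,t,n)+q\sum_{w=1}^{g-1}C(r,t,n-w)\biggr]\,,
\]
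where $p_{n,0}=\sum_{u=0}^n q^up^{n-u}A(u+1,k,n-u)$.
\end{proposition}
\begin{proof}
A word without success runs has no skipped trials, which gives $p_{n,0}$.
For gap $1$, $W(h,u)$ is the probability that $h$ trials contain exactly $u$ failures,
that $r$ prescribed slots have lengths in $[k,t]$, and that the other slots are shorter than $k$.
Consider the words with $N_n=r$ and $L_n\le t$, which requires $rk+(r-1)g\le n$.
Let $w$ be the number of trials after the last run.

If $w=0$, delete all skipped trials, as in Lemma~\ref{lem:gap}.
This leaves $\nu$ trials with runs in the last slot and in $r-1$ of the other $u$ slots, and gives $C(r,t,n)$.
If $w\ge g$, it leaves $\nu'$ trials with runs in $r$ of the first $u$ slots, and gives $B(r,t,n)$.
If $0<w<g$, the word is one of the first kind, of length $n-w$, followed by a failure and $w-1$ arbitrary trials.
This gives $qC(r,t,n-w)$.
\end{proof}

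The bracket in Proposition~\ref{prop:BC} is thus $P(N_n=r,\ L_n\le t)$.
Corollary~\ref{cor:joint}, with $d=t-k+1$, evaluates it directly from the pmf.

\begin{remark}
The second form of the pmf in \cite{DM} uses the probability $X(h)$ that the $r^{th}$ ordinary run
is closed by a failure at trial $h$, and the sum $Y(h)=\sum_{i\le h}X(i)$.
A run in the first $h$ trials is either closed by then or contains trial $h$, so $P(R_h\ge r)=Y(h)+X(h+1)/q$.
With this substitution Lemma~\ref{lem:gap} becomes (\cite{DM}, Theorem 5.6).
Applying the lemma to $r$ and $r+1$ gives
\[
p_{n,r}=P(R_\nu\ge r)-P(R_{\nu'}\ge r)+P(R_{\nu'}=r)\,,
\]
which becomes (\cite{DM}, Theorem 5.5).
In the last term of that theorem, the printed argument $n-(r-1)g$ should read $\nu'=n-r(g-1)$.
\end{remark}

\section{Conclusion}\label{sec:conc}
Deleting skipped trials reduces the event $N_n\ge r$ to gap $1$,
and deleting $k$ successes from each marked run reduces gap $1$ to the binomial distribution.
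Deleting $t-k$ successes instead reduces the longest run to the number of runs.
This proves the two main distribution formulas of \cite{DM} for all $k,g\ge1$,
and also yields the factorial moments of $N_n$ and the joint distribution of $N_n$ and $L_n$.
We have not revisited the further material in \cite{DM} on the negative binomial distribution,
the moments of $L_n$, or the Binet-style sum for $g=1$.

\end{document}
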